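\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assump}{Assumptions}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Exact Minimax Risk of Convolutional Kernels at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
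We compute the asymptotic minimax risk, leading constant included, of regression in the reproducing kernel Hilbert spaces that Scetbon and Harchaoui attached to convolutional networks. Their rates require disjoint patches and polynomial layers after the first one. We allow overlapping patches and non-polynomial layers. For entire activations of regular growth, the risk is an explicit function of the depth and of the layout of the patches, and it is the same for every input distribution with a bounded density. Regularized least-squares attains it for every source exponent in $(0,2]$. Each non-polynomial layer adds one iteration to a logarithm in the rate. We also find the exact constant for disjoint patches and geometrically decaying Taylor coefficients.
\end{abstract}

\section{Introduction}
A convolutional network reads an image through its patches and combines them by a cascade of nonlinear layers. One way to measure the statistical cost of this construction is to enclose all networks with given activations in a reproducing kernel Hilbert space (RKHS), and to study regression in that space. The hope is to read the roles of the depth, the activations and the patches off the resulting risk.

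Scetbon and Harchaoui~\cite{SH20} carried out this program for $n$ normalized patches of $d$ pixels. They assume that the patches are disjoint, that the Taylor coefficients of the first activation are $O(r^m)$ with $r<1$, and that the remaining layers compose to a polynomial of degree $D$. Put $d^*=\min(D,n)$. With $\ell$ examples and a source exponent $\beta\in(1,2]$, their main theorem bounds the squared error of regularized least-squares (RLS) by a multiple of $(\log \ell)^{(d-1)d^*}/\ell$. The bound loses a power of $\log\ell$ at $\beta=1$ and a factor $\ell^{1-\beta}$ for $\beta<1$. They give a lower bound of order $(\log \ell)^{(d-1)d^*}/\ell$ when the coefficients are also bounded below by a multiple of $r^m$.

Some basic examples fall outside this theorem. The kernels shown to be universal in~\cite{SH20} have non-polynomial layers. The RKHS is shown there to contain the networks when the activations are entire, and the hypothesis of the lower bound then fails. Overlapping patches have no joint density on a product of spheres. Finally, the order of the rate is the same for all $n\geq D$, so the effect of the number of patches is hidden in a constant.

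We treat these cases and determine the constant. For instance, take $N\geq2$ layers with exponential activations and any $n$ patches that cover $p$ pixels. If the noise variance is at most $\sigma^2$, the minimax squared error is
\begin{equation}\label{eq:headline}
(1+o(1))\,\frac{\sigma^2}{\ell}\,\frac{2^n}{(p-n)!}\left(\frac{\log\ell}{\beta\,\log_{N+1}\ell}\right)^{p-n},
\end{equation}
where $\log_j$ is the $j$-fold iterated logarithm. This holds for every $\beta\in(0,2]$ and every input distribution with a bounded density, even one that vanishes on most of the image space. Plain RLS attains it.

\medbreak
Our contributions are as follows. We attach to a layout of patches and an interaction order two explicit numbers, which give the exponent and the constant in the risk. We find the asymptotics of the eigenvalue counting function of the kernel at any depth. We show that the sup-norm estimates needed for $\beta\leq1$, which are usually assumed, follow from an upper bound on the density when the first activation is entire. We deduce matching upper and lower bounds on the risk, and show that hold-out validation reaches the same constant without knowing $\beta$. Under the hypotheses of~\cite{SH20} alone, each of their three bounds is improved. The proofs are in the appendix.

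\section{Basic Notions}
\textbf{Image Space.} Let $A_1,\dots,A_n$ be distinct square patches in a grid, each with $d\geq4$ pixels. When the patches are disjoint, their shape plays no role and we allow any $d\geq2$. We number the pixels of $\bigcup_iA_i$ from $1$ to $p$ and write $A_S=\bigcup_{i\in S}A_i$. The space of images with normalized patches is
\[
\I=\{x\in\R^p:\ \|x_{A_i}\|_2=1\ \text{ for } i=1,\dots,n\}.
\]
It is a compact semi-algebraic set of dimension $p-n$ (see Appendix~\ref{app:geom}), possibly with singular points. Let $\nu_0$ be its $(p-n)$-dimensional Hausdorff measure, normalized to have mass one. For disjoint patches, $\I=(S^{d-1})^n$ and $\nu_0$ is the uniform distribution.

A \emph{design} is a Borel probability measure on $\I$. For $\omega\geq1\geq h>0$, let $\W_\omega$ be the set of designs with $\nu\leq\omega\nu_0$, and let $\W_{\omega,h}$ be the subset on which also $\nu\geq h\nu_0$. For disjoint patches these are the classes of~\cite{SH20}, up to normalization. We write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$ and $\|\cdot\|_\infty$ for the supremum norm on $\I$.

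\medbreak
\textbf{Integral Operators.} Let $K$ be a continuous positive semi-definite kernel on $\I$, with RKHS $H$, and put $K_x=K(x,\cdot)$. The integral operator $T_\nu$ of $K$ on $L_2(\nu)$ has the same positive eigenvalues $\mu_1\geq\mu_2\geq\cdots$ as the operator $\Sigma_\nu=\int K_x\otimes K_x\,d\nu(x)$ on $H$. We use the counting function, the effective dimension and its uniform version:
\begin{gather*}
\mathcal N_\nu(\lambda)=\#\{j:\mu_j\geq\lambda\},\qquad \df_\nu(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda},\\
\df^\infty_\nu(\lambda)=\sup_{x\in\I}\|(\Sigma_\nu+\lambda)^{-1/2}K_x\|_H^2=\sup_{\varphi\in H\setminus\{0\}}\frac{\|\varphi\|_\infty^2}{\|\varphi\|_\nu^2+\lambda\|\varphi\|_H^2}.
\end{gather*}
The layout and the kernel are fixed throughout, and constants may depend on them. We write $\exp_j$ for the $j$-fold iterated exponential, and $\log_0t=t$.

\section{Multi-Layer Kernels and Patch Interactions}
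Given activations $\sigma_1,\dots,\sigma_N$ with $N\geq 2$, put $f_i(t)=\sum_{m\geq0}|\sigma_i^{(m)}(0)|\,t^m/m!$ and $g=f_N\circ\dots\circ f_2$. The kernel of~\cite{SH20} is
\[
K_N(x,x')=g\Big(\sum_{i=1}^nf_1(\langle x_{A_i},x'_{A_i}\rangle)\Big).
\]
For entire activations, its RKHS $H_N$ contains the convolutional networks with these activations, whatever their numbers of filters~\cite[Prop.~1]{SH20}. From now on, all operators refer to $K_N$.

Write $f_1(t)=\sum_mb_mt^m$ and $g(t)=\sum_qa_qt^q$. \emph{We always assume that $\limsup_m b_m^{1/m}\leq r$ for some $r\in(0,1)$, and that $g$ is entire and non-constant.} Let $D\in\{1,2,\dots,\infty\}$ be the degree of $g$, and let $d^*=\min(D,n)$. These assumptions are weaker than those of~\cite[Thm.~5.1]{SH20}, and they suffice for upper bounds. Exact asymptotics need some regularity, which we take in one of two forms.

\begin{assump}[Regimes]
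The kernel is in the \emph{geometric regime (G)} if $b_m^{1/m}\to r$. It is in the \emph{entire regime (E)}, with parameters $J\geq1$ and $\kappa>0$, in either of the following cases.
\begin{itemize}
\item[(E1)] The function $g$ is a polynomial, $\log(1/b_m)\sim\kappa^{-1}m\log m$, and $J=1$.
\item[(E2)] Each $f_i$ is either a non-constant polynomial, or an entire function with $\log f_i(t)\asymp t^{\kappa_i}$ as $t\to+\infty$ for some $\kappa_i>0$. There are $J\geq2$ layers of the second kind. They include $f_1$, which is neither even nor odd, and $\kappa=\kappa_1$.
\end{itemize}
\end{assump}

The exponential satisfies the conditions on $f_1$ in both (E1) and (E2), with $\kappa=1$. The sigmoid $\frac12(1+\operatorname{erf}(\sqrt\pi t))$ and the GELU activation satisfy those in (E2), with $\kappa=2$. The parity condition is there because an even $f_1$ produces only even functions.

The kernel lets at most $d^*$ patches interact. Overlapping patches share pixels and constraints, so we need to count the degrees of freedom that remain. Let
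\[
W=\Big\{v\in\R^p:\sum_{j\in A_i}v_j=0\text{ for all }i\Big\},
\]
and let $U_S$ be the subspace of the dual $W^*$ spanned by the forms $v\mapsto v_j$, $j\in A_S$.

\begin{defn}[Interaction dimension and multiplicity]
We set
\[
\alpha=\max_{|S|\leq d^*}\dim U_S,\qquad
\Delta=2^{-\alpha}\,\#\big\{(\eta,U_S):\ |S|\leq d^*,\ \dim U_S=\alpha,\ \eta\subset A_S\big\}.
\]
A pair that arises from several sets $S$ is counted once.
\end{defn}

Call a monomial \emph{admissible} if it involves only pixels of $A_S$ for some $S$ with $|S|\leq d^*$. Let $\V_k$ be the space of functions on $\I$ spanned by the admissible monomials of degree at most $k$.

\begin{prop}\label{prop:dim}
We have $1\leq\alpha\leq(d-1)d^*$, and $\dim\V_k\sim\Delta k^\alpha/\alpha!$ as $k\to\infty$. Moreover:
\begin{itemize}
\item if the patches are disjoint, then $\alpha=(d-1)d^*$ and $\Delta=2^{d^*}\binom n{d^*}$;
\item if $D\geq n$, then $\alpha=p-n$ and $\Delta=2^n$ for every layout.
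\end{itemize}
\end{prop}

\paragraph{Example.} Take all $3\times3$ patches of a $32\times32$ image and a non-polynomial $g$. Then $n=900$ and $\alpha=124$. The same number of disjoint patches would give $\alpha=7200$.

\section{Sharp Spectral Analysis of Convolutional Networks}
Spherical harmonics no longer diagonalize $T_\nu$ when the patches overlap or the design is not uniform. If the density vanishes on an open set, comparison with $\nu_0$ gives no lower bound on the eigenvalues either. Our substitute is the following inequality. For $t>1$, let
\[
\mathcal B_t=\Big\{z\in\C^p:\sum_{j\in A_i}|z_j|^2<t\text{ for all }i\Big\}.
\]

\begin{prop}\label{prop:small}
Let $t>1$ and $\omega\geq1$. There is $\delta\in(0,1)$ such that, for every $\nu\in\W_\omega$ and every bounded holomorphic function $\varphi$ on $\mathcal B_t$,
\[
\|\varphi\|_\infty\leq2^{p+1}\,\|\varphi\|_\nu^{\delta}\,\Big(\sup_{\mathcal B_t}|\varphi|\Big)^{1-\delta}.
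\]
\end{prop}

We can now count eigenvalues. For small $\lambda>0$, define
\begin{equation}\label{eq:M}
M(\lambda)=\frac{\Delta}{\alpha!}R(\lambda)^\alpha,\qquad
R(\lambda)=\begin{cases}\dfrac{\kappa\log(1/\lambda)}{\log_{J+1}(1/\lambda)}&\text{in regime (E)},\\[3mm]
\dfrac{\log(1/\lambda)}{\arccosh(1/r)}&\text{otherwise}.\end{cases}
\end{equation}
One may think of $R(\lambda)$ as the highest polynomial degree that survives regularization at level $\lambda$. For fixed $c,t>0$ we have $M(c\lambda^t)\sim t^\alpha M(\lambda)$ as $\lambda\to0$.

\begin{thm}\label{thm:spec}
The following hold as $\lambda\to0$.
\begin{itemize}
\item[(i)] Uniformly over all designs, $\df_\nu(\lambda)\leq(1+o(1))M(\lambda)$.
\item[(ii)] In regime (E), $\mathcal N_\nu(\lambda)\sim M(\lambda)$ uniformly over $\W_\omega$.
\item[(iii)] In regime (G), $\mathcal N_\nu(\lambda)\asymp M(\lambda)$ uniformly over $\W_\omega$. If the patches are disjoint, then $\mathcal N_\nu(\lambda)\sim M(\lambda)$ uniformly over $\W_{\omega,h}$.
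\end{itemize}
\end{thm}

In regime (G), Proposition~4.2 of~\cite{SH20} places the decay ratio per degree between $r/4$ and $r$. The proof of Theorem~\ref{thm:spec} identifies it as $e^{-\arccosh(1/r)}=r/(1+\sqrt{1-r^2})$.

To use regularization parameters below $1/\ell$, we also need to control $\df^\infty_\nu$. For a set $\mathcal P$ of designs, let
\[
\theta^*(\mathcal P)=\inf\Big\{\theta>0:\ \sup_{\nu\in\mathcal P}\ \sup_{0<\lambda\leq1}\lambda^\theta\df_\nu^\infty(\lambda)<\infty\Big\}.
\]
This is a uniform version of the embedding index of~\cite{FS20,ZLLL23}.

\begin{prop}\label{prop:lev}
We always have $\theta^*(\mathcal P)\leq1$ and $\theta^*(\W_\omega)<1$. If $f_1$ is entire, then $\theta^*(\W_\omega)=0$. If the patches are disjoint, then $\theta^*(\W_{\omega,h})=0$.
\end{prop}

\section{Exact Risk of Regularized Least-Squares for CNNs}
We observe an i.i.d.\ sample $\bz=((x_i,y_i))_{i=1}^\ell$ from a distribution $\rho$ on $\I\times\R$ with design $\nu$. The target is $f_\rho(x)=\E[y\mid x]$, and the error is measured in $\|\cdot\|_\rho=\|\cdot\|_\nu$. The RLS estimator is
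\[
f_{\bz,\lambda}=\operatorname*{argmin}_{f\in H_N}\Big\{\frac1\ell\sum_{i=1}^\ell(f(x_i)-y_i)^2+\lambda\|f\|_{H_N}^2\Big\}.
\]
In the upper and lower rates of~\cite{CDV07,SH20}, the rate is multiplied by a factor that tends to infinity or to zero. We ask for both factors to tend to one.

\begin{defn}[Exact minimax rate]\label{def:exact}
A sequence $(w_\ell)$ is the exact minimax rate over a model $\mathcal F$, attained by an estimator $\hat f_\bz$, if for every $\eps\in(0,1)$
\[
\lim_{\ell\to\infty}\sup_{\rho\in\mathcal F}\rho^\ell\big(\|\hat f_\bz-f_\rho\|_\rho^2>(1+\eps)w_\ell\big)=0,\qquad
\lim_{\ell\to\infty}\inf_{f_\bz}\sup_{\rho\in\mathcal F}\rho^\ell\big(\|f_\bz-f_\rho\|_\rho^2>(1-\eps)w_\ell\big)=1.
\]
Here $f_\bz$ ranges over all measurable estimators.
\end{defn}

\textbf{Setting.} We keep the model of~\cite{SH20}, with the noise level displayed as in~\cite{SH21}.

\begin{assump}[Distributions]
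Fix $B,B_\infty>0$, $L\geq\sigma>0$ and $0<\beta\leq2$. For a set $\mathcal P$ of designs, $\mathcal F_\beta(\mathcal P)$ consists of the distributions $\rho$ with design $\nu\in\mathcal P$ such that
\begin{itemize}
\item $f_\rho^2\leq B_\infty$ almost surely;
\item $f_\rho=T_\nu^{\beta/2}\phi$ for some $\phi$ with $\|\phi\|_\nu^2\leq B$;
\item $\E[|y-f_\rho(x)|^m\mid x]\leq\frac12m!\,\sigma^2L^{m-2}$ almost surely, for all integers $m\geq2$.
\end{itemize}
\end{assump}

The condition $L\geq\sigma$ ensures that Gaussian noise of variance $\sigma^2$ is allowed. With $M$ as in~\eqref{eq:M}, put
\begin{equation}\label{eq:w}
w_\ell=\frac{\sigma^2M(\ell^{-1/\beta})}{\ell}\sim\frac{\sigma^2\Delta}{\alpha!\,\ell}\times
\begin{cases}\Big(\dfrac{\kappa\log\ell}{\beta\log_{J+1}\ell}\Big)^\alpha&\text{in regime (E)},\\[3mm]
\Big(\dfrac{\log\ell}{\beta\arccosh(1/r)}\Big)^\alpha&\text{otherwise}.\end{cases}
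\end{equation}
The next two theorems together form our main result.

\begin{thm}\label{thm:upper}
Let $\mathcal P$ be a set of designs, let $\theta^*(\mathcal P)<\beta\leq2$, and let $\lambda_\ell=\ell^{-1/\beta}$. For every $\eps>0$ there are $c>0$ and $\ell_0$ such that, for all $\rho\in\mathcal F_\beta(\mathcal P)$, $\ell\geq\ell_0$ and $1\leq\tau\leq\ell^c$, with probability at least $1-e^{-\tau}$,
\[
\|f_{\bz,\lambda_\ell}-f_\rho\|_\rho\leq(1+\eps)\sqrt{w_\ell}+3\sigma\sqrt{\tau/\ell}.
\]
In particular, this holds
\begin{itemize}
\item on $\W_\omega$ for all $\beta\in(0,2]$, if $f_1$ is entire;
\item on $\W_{\omega,h}$ for all $\beta\in(0,2]$, if the patches are disjoint;
\item on $\W_\omega$ for all $\beta\in(\theta^*(\W_\omega),2]$, an interval that contains $1$ in its interior;
\item on the set of all designs for all $\beta\in(1,2]$.
\end{itemize}
If instead $\beta\leq\theta^*(\mathcal P)<\gamma\leq2$, the same statement holds with $\lambda_\ell=\ell^{-1/\gamma}$ and with $3\sqrt B\,\ell^{-\beta/(2\gamma)}$ in place of $(1+\eps)\sqrt{w_\ell}$.
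\end{thm}

The lower bound holds for each design separately, so it applies even to estimators that know the design.

\begin{thm}\label{thm:lower}
Let $0<\beta\leq2$. Assume either that (E) holds and $\nu\in\W_\omega$, or that (G) holds, the patches are disjoint and $\nu\in\W_{\omega,h}$. Then for every $\eps\in(0,1)$,
\[
\lim_{\ell\to\infty}\inf_{f_\bz}\sup_{\rho\in\mathcal F_\beta(\{\nu\})}\rho^\ell\big(\|f_\bz-f_\rho\|_\rho^2>(1-\eps)w_\ell\big)=1.
\]
In regime (G), for any layout and any $\nu\in\W_\omega$, the same holds with some positive constant in place of $1-\eps$.
\end{thm}

The exponent $\beta$ need not be known. Hold out $\ell_2=\lceil\ell/\log\log\ell\rceil$ examples. On the other $\ell_1=\ell-\ell_2$, compute the RLS estimators with $\lambda=\ell_1^{-1/\gamma}$ for $\gamma\in2^{-\lceil\log\log\ell\rceil}\mathbb Z\cap(0,2]$, and clip them to $[-\sqrt{B_\infty},\sqrt{B_\infty}]$. Let $f^{\mathrm{ho}}_\bz$ be the one with the smallest squared loss on the held-out examples.

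\begin{coro}\label{cor:exact}
Assume (E), or assume (G) with disjoint patches. In each of the four cases listed in Theorem~\ref{thm:upper}, $(w_\ell)$ is the exact minimax rate over $\mathcal F_\beta(\mathcal P)$. It is attained by both $f_{\bz,\lambda_\ell}$ and $f_\bz^{\mathrm{ho}}$.
\end{coro}

\paragraph{Comparison with the earlier rates.} Take the hypotheses of~\cite[Thm.~5.1]{SH20}: disjoint patches, $b_m\leq c_1r^m$, a polynomial $g$, and designs in $\W_\omega$. For $\beta>\theta^*(\W_\omega)$, the squared error is, with probability tending to one, at most
\[
(1+o(1))\,\frac{\sigma^2}{\ell}\binom n{d^*}\frac{2^{d^*}}{((d-1)d^*)!}\left(\frac{\log\ell}{\beta\arccosh(1/r)}\right)^{(d-1)d^*}.
\]
Under the additional hypothesis $b_m\geq c_2r^m$ of their lower bound, no estimator has a smaller constant. This settles $\beta\geq1$ and an interval below $1$. For any remaining $\beta$ we may take $\gamma<1$ in Theorem~\ref{thm:upper}, and the resulting rate $\ell^{-\beta/\gamma}$ is polynomially faster than $\ell^{-\beta}$. For fixed $D$, the constant grows like $n^D$: it is proportional to the number of top-order terms in the ANOVA-like decomposition of~\cite{SH20}.

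\paragraph{Depth.} It was observed in~\cite{SH20} that polynomial layers stop affecting the rate once $D\geq n$. In regime (G) with disjoint patches, this remains true of the constant, and it extends to non-polynomial layers. In regime (E) the picture is different. Once $D\geq n$, a polynomial layer still has no effect on the leading term, but each non-polynomial layer raises $J$ by one and multiplies the risk by an unbounded factor. Formula~\eqref{eq:headline} is the case $J=N$, $\kappa=1$.

\section{Related works}
The closest work is~\cite{SH20}, from which we take the kernel, the image space and the statistical model. In~\cite{SH21}, the same authors treat dot-product kernels on one sphere. For $\beta>1$ they obtain the upper rate $\ell^{-1}(\log\ell/\log\log\ell)^{d-1}$ when the ratios of consecutive Taylor coefficients decay like a power. This is the order in~\eqref{eq:w} for $n=J=1$. The eigenvalue formula on the sphere used in both papers is due to~\cite{AM14}.

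Spectra and rates for other convolutional kernels are studied in~\cite{Bietti22,FCW21,GGJB22,CFW23}. Overlapping patches are treated in~\cite{FCW21} for uniform inputs on a torus. For fully connected ReLU kernels, depth leaves the RKHS essentially unchanged~\cite{BB21}, in contrast with regime (E).

Exact minimax constants go back to Pinsker~\cite{Pinsker80}, and were found for analytic functions in Gaussian noise in~\cite{GLT96,GT98}. From this literature we take the principle that the risk is $\sigma^2/\ell$ times a dimension, and the use of a Gaussian prior in the lower bound. The task here is to compute that dimension and to show that RLS obeys the principle under an unknown design.

Our error decomposition is that of~\cite{CDV07,FS20}. It is known from~\cite{FS20,ZLLL23} that sup-norm embeddings allow optimal rates for $\beta<1$. More recently, Kalogridis~\cite{Kal26} derived nearly parametric upper rates under misspecification from bounds on $\df_\nu^\infty$. His examples of such bounds include a zonal kernel on the sphere, and the Gaussian kernel with a density bounded above and below. Proposition~\ref{prop:lev} supplies such bounds without a lower bound on the density.

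Eigenvalue upper bounds that hold for all designs appear in~\cite{Belkin18}. The idea of bounding the approximate rank of a kernel on a variety by a Hilbert function is developed in~\cite{AP23}. Theorem~\ref{thm:spec}(i) follows these ideas. Proposition~\ref{prop:small} belongs to the family of propagation-of-smallness and Remez inequalities~\cite{Vessella99,Brudnyi97}. We prove it directly because $\I$ can be singular.

\section{Conclusion}
For convolutional kernels in the entire regime, the leading term of the minimax risk depends on the network through four numbers. The pair $(\alpha,\Delta)$ describes the interacting patches, $\kappa$ describes the first activation, and $J$ counts the non-polynomial layers. Two questions remain open here in the geometric regime: the constant for overlapping patches, and the optimality of RLS on $\W_\omega$ for $\beta\leq\theta^*(\W_\omega)$. Our results concern a fixed architecture as $\ell\to\infty$, and convergence can be very slow. Estimates that are uniform in the depth and in the number of patches would be of interest.

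\clearpage
\appendix

Appendix~\ref{app:geom} studies polynomials on the image space. Appendix~\ref{app:spec} proves the spectral results and Appendix~\ref{app:rls} the statistical ones. The classical theorems we use are stated in Appendix~\ref{app:useful}, and two lemmas on Taylor coefficients are proved in Appendix~\ref{app:tech}. The constant $C$ may change from line to line. All estimates are uniform over the class of designs or distributions under consideration.

\section{Multi-Layer Kernels and Patch Interactions}\label{app:geom}
\subsection{Notations}
For $z\in\C^p$, write $z^2=(z_j^2)_j$. For a set $\eta$ of pixels, write $z^\eta=\prod_{j\in\eta}z_j$. Let
\[
\mathbb A=\Big\{u\in\C^p:\sum_{j\in A_i}u_j=1\text{ for all }i\Big\},\qquad\Pi=\mathbb A\cap[0,\infty)^p,\qquad u^*=(1/d,\dots,1/d)\in\Pi.
\]
Then $\I=\{x\in\R^p:x^2\in\Pi\}$. We use two properties of the layout.

\begin{itemize}
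\item[(P1)] \emph{Some $p-n$ of the coordinates, denoted $u'$, parametrize $\mathbb A$. On $\mathbb A$, every $u_j$ is an affine function of $u'$ with integer coefficients.}

Order the pixels lexicographically, and order the patches by their first pixels, which are distinct. The first pixel of a patch belongs to no later patch. The equations of $\mathbb A$ are therefore unitriangular in these $n$ pixels.

\item[(P2)] \emph{The sets $\{u\in\mathbb A:u_j=0\}$ are pairwise distinct hyperplanes of $\mathbb A$, and each meets $\Pi$.}

Given $j\neq j'$, it suffices to find $v\in W\cap\{-1,0,1\}^p$ with $v_j=-1\neq v_{j'}$. Indeed, $u^*+v/d\in\Pi$ then vanishes at $j$ and not at $j'$, while $u^*$ vanishes nowhere. For disjoint patches, put $-1$ at $j$, $+1$ at another pixel of the same patch, and $0$ elsewhere. For square patches, we may assume by symmetry that $j$ and $j'$ lie in different rows. On the row of $j$, put $-1$ in the columns congruent to that of $j$ modulo $\sqrt d$, and $+1$ in the next residue class. Put $0$ elsewhere. A patch meets this row in $\sqrt d$ consecutive pixels or not at all, so $v\in W$.
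\end{itemize}

The map $x\mapsto x^2$ from $\I$ onto $\Pi$ is semi-algebraic and finite-to-one. Hence $\I$ has dimension $p-n$, and the points of $\I$ with a zero coordinate form a set of smaller dimension, which is $\nu_0$-null. Away from this set, $u'$ is a local coordinate on $\I$ in which $\nu_0$ has a smooth density.

By (P1), a polynomial $P$ of degree at most $k$, where $k\geq1$, agrees on $\I$ with a \emph{normal form}
\[
\sum_\eta x^\eta P_\eta(u'),\qquad u=x^2,\quad\deg P_\eta\leq(k-|\eta|)/2.
\]
Averaging over sign changes gives $x^\eta P_\eta(u')=2^{-p}\sum_{\varsigma\in\{\pm1\}^p}\varsigma^\eta P(\varsigma x)$ on $\I$. So $|P_\eta(u')|\leq C\|P\|_\infty$ on a small fixed cube around $u^*$. The coefficients of a polynomial of degree at most $k$ are at most $C^k$ times its supremum on a fixed cube, as one sees by expanding in products of Chebyshev polynomials. Let $|P|$ be the Euclidean norm of the vector of all coefficients of the $P_\eta$. We obtain
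\begin{equation}\label{eq:coef}
|P|\leq C^k\|P\|_\infty.
\end{equation}
In particular, the normal form is determined by the restriction of $P$ to $\I$.

\subsection{Proof of Proposition~\ref{prop:dim}}
\begin{proof}
For a subspace $U\subset W^*$, let $\Pol_m(U)$ be the space of polynomials of degree at most $m$ in the forms of $U$. Its dimension is $\binom{m+\dim U}{m}$. A monomial in the pixels of $A_S$ is $x^\eta$, for some $\eta\subset A_S$, times a monomial in $(u_j)_{j\in A_S}$. Writing $u=u^*+v$ with $v\in W$, and using uniqueness of the normal form, we get
\[
\V_k=\bigoplus_\eta x^\eta\sum_{U\in\mathcal U_\eta}\Pol_{\lfloor(k-|\eta|)/2\rfloor}(U),\qquad\mathcal U_\eta=\{U_S:|S|\leq d^*,\ \eta\subset A_S\}.
\]
Suppose that $\mathcal U_\eta$ has $t$ elements, of which $t_\eta$ have dimension $\alpha$. We claim that
\[
\dim\sum_{U\in\mathcal U_\eta}\Pol_m(U)=t_\eta\,m^\alpha/\alpha!+O(m^{\alpha-1}).
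\]
The upper bound is clear. For the lower bound, let $U\in\mathcal U_\eta$ have dimension $\alpha$. Any other $U'\in\mathcal U_\eta$ does not contain $U$, so some vector of $W$ is annihilated by $U'$ and not by $U$. The derivative in that direction kills $\Pol_m(U')$ and maps $\Pol_m(U)$ onto $\Pol_{m-1}(U)$. Let $\partial_U$ be the product of these $t-1$ derivatives. The map $P\mapsto(\partial_UP)_U$ sends the sum onto $\prod_{\dim U=\alpha}\Pol_{m-t+1}(U)$, which proves the claim. Since $m\sim k/2$ and $\sum_\eta t_\eta=2^\alpha\Delta$, the asymptotics of $\dim\V_k$ follow.

The coordinate forms are nonzero on $W$ by (P2), and those of one patch sum to zero. Thus $1\leq\alpha\leq(d-1)d^*$. For disjoint patches, the spaces $U_S$ are distinct and have dimension $(d-1)|S|$, so there are $\binom n{d^*}2^{dd^*}$ pairs to count. If $D\geq n$, the only space of top dimension is $W^*$, which has dimension $p-n$, and all $2^p$ sets $\eta$ occur.
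\end{proof}

\section{Sharp Spectral Analysis of Convolutional Networks}\label{app:spec}
\subsection{Notations}
Let $F(t)=g(nf_1(t))$. It is finite for $0\leq t<1/r$, and for all $t\geq0$ if $f_1$ is entire. Expand
\[
g\Big(\sum_if_1(t_i)\Big)=\sum_{\bfm\in\N^n}c_\bfm\prod_it_i^{m_i},\qquad K_N(x,x')=\sum_{\xi\in\N^p}\varpi_\xi\,x^\xi x'^\xi,
\]
where $\N$ contains $0$ and $|\bfm|=\sum_im_i$. All coefficients are non-negative. We have $c_\bfm=0$ if $\bfm$ has more than $d^*$ nonzero entries, so $x^\xi$ is admissible whenever $\varpi_\xi>0$.

The elements of $H_N$ are the functions $\varphi=\sum_\xi\varphi_\xi\sqrt{\varpi_\xi}\,x^\xi$ with $(\varphi_\xi)$ square-summable, and $\|\varphi\|_{H_N}$ is the smallest norm of such a sequence~\cite[Thm.~4.21]{SC08}. Let $t>1$ be such that $F(t)<\infty$. By Cauchy--Schwarz, the series of smallest norm extends $\varphi$ holomorphically to $\mathcal B_t$. Moreover, $\sum_\xi\varpi_\xi t^{|\xi|}x^{2\xi}=F(t)$ on $\I$. We obtain
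\begin{equation}\label{eq:ext}
\sup_{\mathcal B_t}|\varphi|^2\leq F(t)\|\varphi\|_{H_N}^2,\qquad\sup_{x\in\I}\sum_{|\xi|>k}\varpi_\xi x^{2\xi}\leq F(t)\,t^{-k}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:small}}
\begin{proof}
The set $\Omega=\{u\in\mathbb A:\sum_{j\in A_i}|u_j|<t\text{ for all }i\}$ is a convex open neighborhood of $\Pi$ in $\mathbb A$. Removing the complex hyperplanes $\{u_j=0\}$ leaves a connected open set $\Omega^\circ$. The set $\mathcal Z=\{z:z^2\in\Omega^\circ\}\subset\mathcal B_t$ is a $2^p$-sheeted covering of $\Omega^\circ$, hence a complex manifold. By (P2), each hyperplane $\{u_j=0\}$ contains a point of $\Omega$ that lies on no other. A small loop around the hyperplane near this point lifts to a path that changes the sign of $z_j$ alone. Therefore $\mathcal Z$ is connected.

Suppose that the inequality fails for $\delta=4^{-m}$ for every $m\geq1$, with a design $\nu_m$ and a function $\varphi_m$. Normalize so that $\sup_{\mathcal B_t}|\varphi_m|=1$, and put $s_m=2^{-p}\|\varphi_m\|_\infty\in(0,1)$. Then $2\|\varphi_m\|_{\nu_m}<s_m^{4^m}$. By Chebyshev's inequality, the set $E_m=\{x\in\I:|\varphi_m(x)|\leq s_m^{4^m}\}$ has $\nu_m(E_m)\geq3/4$. Hence $\nu_0(E_m)\geq3/(4\omega)$. The functions
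\[
\chi_m=\frac{\log|\varphi_m|}{\log(1/s_m)}
\]
are non-positive and plurisubharmonic on $\mathcal Z$, and $\chi_m\leq-4^m$ on $E_m\cap\mathcal Z$.

Suppose that a subsequence $(\chi_m)_{m\in I}$ converges in $L^1_{\rm loc}(\mathcal Z)$. Then $\sum_{m\in I}2^{-m}\chi_m$ is plurisubharmonic and locally integrable. It equals $-\infty$ on $\mathcal Z\cap\limsup_{m\in I}E_m$, which has $\nu_0$-measure at least $3/(4\omega)$. In some local chart $u'$, this is a subset of $\R^{p-n}$ of positive measure, contradicting Theorem~\ref{thm:psh}(b). By Theorem~\ref{thm:psh}(a), $\chi_m\to-\infty$ locally uniformly on $\mathcal Z$.

It remains to reach the points with a zero coordinate. Put $\varphi_{m,\eta}(z)=2^{-p}\sum_{\varsigma\in\{\pm1\}^p}\varsigma^\eta\varphi_m(\varsigma z)$, so that $\varphi_m=\sum_\eta\varphi_{m,\eta}$. The square of $\varphi_{m,\eta}$ is even in each variable, so it is a holomorphic function of $u=z^2$. Hence
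\[
\tilde\chi_m(u)=\max_\eta\frac{\log|\varphi_{m,\eta}(z)|}{\log(1/s_m)}
\]
is well defined, non-positive and plurisubharmonic on all of $\Omega$. Since $\tilde\chi_m(z^2)\leq\max_\varsigma\chi_m(\varsigma z)$, it tends to $-\infty$ locally uniformly on $\Omega^\circ$. So no subsequence converges in $L^1_{\rm loc}(\Omega)$, and Theorem~\ref{thm:psh}(a) shows that $\tilde\chi_m\to-\infty$ uniformly on $\Pi$. But $\max_\eta|\varphi_{m,\eta}|\geq2^{-p}|\varphi_m|$ gives $\sup_\Pi\tilde\chi_m\geq-1$, a contradiction.
\end{proof}

Let $P$ have degree at most $k$, where $k\geq 1$. Its normal form is bounded by $C^k|P|$ on $\mathcal B_2$. Proposition~\ref{prop:small} and~\eqref{eq:coef} give $|P|\leq C^k\|P\|_\nu^\delta|P|^{1-\delta}$. Rearranging, we find a constant $C_1>1$, depending only on $\omega$ and the layout, such that
\begin{equation}\label{eq:remez}
\max(|P|,\|P\|_\infty)\leq C_1^k\|P\|_\nu\qquad\text{for all }\nu\in\W_\omega.
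\end{equation}

\subsection{Proof of Theorem~\ref{thm:spec}}
\begin{proof}
\textbf{Upper bound.} Suppose that $K_N=K'+K''$, where both kernels are positive semi-definite, $K'(x,\cdot)\in\V_k$ and $K''(x,x)\leq\lambda$ for all $x\in\I$. Then $T_\nu$ is the sum of an operator of rank at most $\dim\V_k$ and a positive operator of trace at most $\lambda$. By Weyl's inequality, $\sum_{j>\dim\V_k}\mu_j\leq\lambda$. Hence $\df_\nu(\lambda)\leq\dim\V_k+1$ for every design. By Proposition~\ref{prop:dim}, it suffices to find such a splitting with $k=\lceil(1+\eps)R(\lambda)\rceil$, for each $\eps>0$ and all small $\lambda$.

In regime (E), consider the following property of a function $G$: for every $\kappa'>\kappa$, we have $G(t)\leq\exp_j(t^{\kappa'})$ for large $t$. It holds for $nf_1$ with $j=1$, because $f_1$ has order $\kappa$. It is preserved by taking a fixed power of $G$, and hence by applying a polynomial layer. A non-polynomial layer is eventually at most $\exp(t^C)$, so it raises $j$ by one. Thus $F$ has the property with $j=J$. Split the monomial expansion of $K_N$ at degree $k$, and take $t=(\log_{J-1}k)^{1/\kappa'}$ in~\eqref{eq:ext}. This gives
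\[
K''(x,x)\leq\exp\big(k-k\log_Jk/\kappa'\big),
\]
which is at most $\lambda$ for small $\lambda$ if $\kappa'<(1+\eps)\kappa$.

Outside regime (E), we view $K_N$ as the restriction of a kernel on $(S^{d-1})^n$, with the uniform distribution. Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, and let $\Lambda(m,k)$ be the eigenvalue of $\langle\cdot,\cdot\rangle^m$ on it. By Theorem~\ref{thm:FH}, $\Lambda(m,k)=0$ unless $m-k\in2\N$. In that case, evaluating the beta integral gives
\begin{equation}\label{eq:walk}
\Lambda(m,k)=2^{-m}\binom mj\frac{j!\,\Gamma(d/2)}{\Gamma(j+d/2)},\qquad j=\frac{m+k}2.
\end{equation}
The last fraction lies in $[(m+1)^{-d},1]$. Also $2^{-m}\binom mj=\mathbb P(\mathsf S_m=k)$, where $\mathsf S_m$ is the simple random walk. As in~\cite[Thm.~4.1]{SH20}, the kernel acts on $\bigotimes_i\mathcal H_{k_i}$ by
\[
\mu_\bk=\sum_\bfm c_\bfm\prod_i\Lambda(m_i,k_i).
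\]
This vanishes if $\bk$ has more than $d^*$ nonzero entries. Put $s_r=\arccosh(1/r)$. For $0<s<s_r$, the bound $\mathbb P(\mathsf S_m=k)\leq(\cosh s)^me^{-sk}$ gives $\mu_\bk\leq F(\cosh s)e^{-s|\bk|}$. Split the Mercer expansion at $|\bk|=k$ and restrict it to $\I$. Then $K'(x,\cdot)\in\V_k$, and the addition formula gives
\[
K''(x,x)=\sum_{|\bk|>k}\mu_\bk\prod_i\dim\mathcal H_{k_i}\leq e^{-(s_r-o(1))k}\leq\lambda
\]
for small $\lambda$. This proves (i). Since $\mathcal N_\nu(\lambda)\leq(1+\eps)\df_\nu(\eps\lambda)$, it also gives the upper bounds in (ii) and (iii).

\medbreak
\textbf{Norms of monomials.} Put $\psi(k)=\kappa^{-1}k\log_Jk$ in regime (E), and $\psi(k)=k\log(1/r)$ in regime (G). We show that, uniformly over admissible monomials of degree at most $k$,
\begin{equation}\label{eq:mono}
\log\|x^\xi\|_{H_N}^2\leq(1+o(1))\psi(k)+O(k).
\end{equation}
Write $x^\xi$ as a product over $i\in S$, where $|S|\leq d^*$, of monomials of degrees $k_i$ in the pixels of $A_i$. Put $k_i=0$ for $i\notin S$. Suppose that $m_i-k_i\in2\N$ for all $i$. Multiply $x^\xi$ by $\prod_i\|x_{A_i}\|_2^{m_i-k_i}=1$ and expand. This writes $x^\xi$ on $\I$ as a sum of at most $d^{|\bfm|/2}$ monomials, each with weight $\varpi\geq c_\bfm$. Hence $\|x^\xi\|_{H_N}^2\leq d^{|\bfm|}/c_\bfm$.

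It remains to find such an $\bfm$ with $|\bfm|=O(k)$ and $\log(1/c_\bfm)\leq(1+o(1))\psi(k)+O(k)$. We bound $c_\bfm$ from below by choosing one term in each factor of $a_q(\sum_if_1(t_i))^q$.

In cases (G) and (E1), fix $q\geq d^*$ with $a_q>0$, and an even $m_{\rm e}$ such that $b_m>0$ for all $m\geq m_{\rm e}$. Choose the term of degree $k_i+m_{\rm e}$ in $t_i$ once for each $i\in S$. In the other factors, choose the term of degree $m_{\rm e}$ in $t_1$. Then
\[
\log(1/c_\bfm)\leq\sum_{i\in S}\log(1/b_{k_i+m_{\rm e}})+O(1)\leq(1+o(1))\psi(k).
\]

In case (E2), Lemma~\ref{lem:central} gives $j\asymp\log_{J-1}k$ with $\log(1/b_j)\leq\kappa^{-1}j\log_Jk+O(j)$. Lemma~\ref{lem:comp} then gives $q\geq k/j+2n$ with $q=O(k/j)$ and $\log(1/a_q)\leq Ck$. Fix an even $m_{\rm e}$ and an odd $m_{\rm o}$ with $b_{m_{\rm e}}b_{m_{\rm o}}>0$. For each $i$, choose $b_jt_i^j$ in $\lceil k_i/j\rceil$ factors. If $j\lceil k_i/j\rceil-k_i$ is odd, choose $b_{m_{\rm o}}t_i^{m_{\rm o}}$ in one more factor. This uses at most $k/j+2n$ factors. In the others, choose $b_{m_{\rm e}}t_1^{m_{\rm e}}$. Then $|\bfm|=O(k)$, and
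\[
\log(1/c_\bfm)\leq(k/j+n)\big(\kappa^{-1}j\log_Jk+O(j)\big)+O(k)=\psi(k)+O(k).
\]
This proves~\eqref{eq:mono}.

\medbreak
\textbf{Lower bound for general layouts.} The admissible monomials are linearly dependent on $\I$, and we need representations with small coefficients. Let $\mathsf A$ be the matrix that sends the coefficients of a combination of admissible monomials of degree at most $k$ to the coefficients of its normal form. Its rank is $\dim\V_k$. By (P1), its entries are integers and $\|\mathsf A\|\leq C_2^k$ for some $C_2>1$.

The product of the nonzero eigenvalues of $\mathsf A^\top\mathsf A$ is, up to sign, a coefficient of its characteristic polynomial. It is thus a positive integer, so the nonzero singular values of $\mathsf A$ have product at least one. Given $\eps\in(0,1)$, it follows that at most $\eps\dim\V_k$ of them are smaller than $C_2^{-k/\eps}$. Hence there is a subspace $\V'\subset\V_k$, of dimension at least $(1-\eps)\dim\V_k$, in which every $P$ is a combination of admissible monomials with a coefficient vector of norm at most $C_2^{k/\eps}|P|$. The number of monomials is polynomial in $k$. By~\eqref{eq:mono} and~\eqref{eq:remez},
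\[
\|P\|_{H_N}^2\leq\exp\big((1+o(1))\psi(k)+C_\eps k\big)\,\|P\|_\nu^2\qquad(P\in\V',\ \nu\in\W_\omega).
\]
Since $\|P\|_\nu^2=\langle\Sigma_\nu P,P\rangle_{H_N}$, the min-max principle gives $\mathcal N_\nu(\lambda)\geq(1-\eps)\dim\V_k$ whenever the exponential is at most $1/\lambda$. In regime (E), $\psi(k)/k\to\infty$, so we may take $k=\lfloor(1-\eps)R(\lambda)\rfloor$. Letting $\eps\to0$ proves (ii). In regime (G), take $\eps=1/2$ and $k=\lfloor c\log(1/\lambda)\rfloor$ with $c$ small. This proves the first claim of (iii).

\medbreak
\textbf{Lower bound for disjoint patches in regime (G).} Let $\bk$ have support $S$ with $|S|=d^*$, and take $q$ and $m_{\rm e}$ as above. For $i\in S$, let $m_i$ be the least integer with the parity of $k_i$ such that $m_i\geq k_i/\tanh s_r+qm_{\rm e}$. Put $m_i=0$ for $i\notin S$. Use one factor for each $i\in S$, and in the $q-d^*$ spare factors choose the term of degree $m_{\rm e}$ in one fixed variable indexed by $S$. This shows that $c_\bfm\geq r^{|\bfm|}e^{-o(|\bk|)}$, and that $c_\bfm>0$.

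Let $\tilde{\mathbb P}$ be the law of the walk whose steps $\pm1$ have probabilities $e^{\pm s_r}/(2\cosh s_r)$. Its drift is $\tanh s_r$, and $k_i-m_i\tanh s_r$ is bounded. By the de Moivre--Laplace theorem,
\[
r^{m_i}\,\mathbb P(\mathsf S_{m_i}=k_i)=e^{-s_rk_i}\,\tilde{\mathbb P}(\mathsf S_{m_i}=k_i)\geq\frac{e^{-s_rk_i}}{C\sqrt{m_i}}.
\]
With~\eqref{eq:walk}, we get $\mu_\bk>0$ and $\mu_\bk\geq e^{-(s_r+o(1))|\bk|}$. For small $\lambda$, we thus have $\mu_\bk\geq\lambda$ for all such $\bk$ with $|\bk|\leq(1-\eps)R(\lambda)$. Since $\dim\mathcal H_j\sim2j^{d-2}/(d-2)!$, Dirichlet's integral shows that their total multiplicity is asymptotic to $(1-\eps)^\alpha M(\lambda)$. This proves the claim for $\nu_0$. For $\nu\geq h\nu_0$ we have $\Sigma_\nu\succeq h\Sigma_{\nu_0}$, so $\mathcal N_\nu(\lambda)\geq\mathcal N_{\nu_0}(\lambda/h)$. This completes (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lev}}
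\begin{proof}
Let $\lambda\leq1$ and $\|\varphi\|_\nu^2+\lambda\|\varphi\|_{H_N}^2\leq1$. Then $\|\varphi\|_\infty^2\leq F(1)/\lambda$, so $\theta^*\leq1$. If $\nu\in\W_\omega$, apply Proposition~\ref{prop:small} and~\eqref{eq:ext} with some $t\in(1,1/r)$. This gives $\|\varphi\|_\infty^2\leq C\lambda^{-(1-\delta)}$, so $\theta^*(\W_\omega)<1$.

Let $f_1$ be entire and let $t>1$ be arbitrary. Take the least $k\geq1$ with $F(t)t^{-k}\leq\lambda$, and let $P$ be the truncation at degree $k$ of the series of $\varphi$. By~\eqref{eq:ext} and Cauchy--Schwarz, $\|\varphi-P\|_\infty\leq1$. Then $\|P\|_\nu\leq2$, and~\eqref{eq:remez} gives
\[
\|\varphi\|_\infty\leq1+2C_1^k\leq C(t)\,\lambda^{-\log C_1/\log t}.
\]
The constant $C_1$ does not depend on $t$, so $\theta^*(\W_\omega)=0$.

For disjoint patches, rotations of the patches act transitively on $\I$ and preserve both $K_N$ and $\nu_0$. Hence $\|(\Sigma_{\nu_0}+\lambda)^{-1/2}K_x\|^2$ does not depend on $x$, and equals its mean $\df_{\nu_0}(\lambda)$. For $\nu\geq h\nu_0$, the variational formula gives $\df_\nu^\infty(\lambda)\leq\df_{\nu_0}(\lambda)/h$. This is polylogarithmic in $1/\lambda$ by Theorem~\ref{thm:spec}(i).
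\end{proof}

\section{Exact Risk of Regularized Least-Squares for CNNs}\label{app:rls}
Let $e_j\in H_N$ be the eigenfunctions of $\Sigma_\nu$ for the eigenvalues $\mu_j$, orthonormal in $L_2(\nu)$. The functions $\sqrt{\mu_j}e_j$ are orthonormal in $H_N$, so $\sum_j\mu_je_j(x)^2/(\mu_j+t)\leq\df_\nu^\infty(t)$. In particular,
\begin{equation}\label{eq:proj}
\sum_{j:\,\mu_j\geq t}e_j(x)^2\leq2\df_\nu^\infty(t)\qquad(x\in\I,\ t>0).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $\theta^*(\mathcal P)<\gamma\leq2$, $\lambda=\ell^{-1/\gamma}$ and $0<\beta\leq2$. Fix $\theta\in(\theta^*(\mathcal P),\gamma)$ and put $c=(1-\theta/\gamma)/8$, so that $\lambda^{-\theta}=\ell^{1-8c}$. We prove that, for large $\ell$ and $1\leq\tau\leq\ell^c$, with probability at least $1-e^{-\tau}$,
\begin{equation}\label{eq:risk}
\|f_{\bz,\lambda}-f_\rho\|_\rho\leq2\sqrt B\,\lambda^{\beta/2}+\frac{\sigma}{\sqrt\ell}\Big(\sqrt{\df_\nu(\lambda)}+3\sqrt\tau\Big).
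\end{equation}
With $\gamma=\beta$, the first claim then follows from Theorem~\ref{thm:spec}(i) and $\ell w_\ell\to\infty$. The four cases follow from Proposition~\ref{prop:lev}. The last claim follows because $\df:=\df_\nu(\lambda)=O((\log\ell)^\alpha)$ and $\beta<\gamma$.

\medbreak
\textbf{Bias.} Write $f_\rho=\sum_j\mu_j^{\beta/2}\phi_je_j$ with $\sum_j\phi_j^2\leq B$, and let
\[
f_\lambda=\sum_j\frac{\mu_j^{1+\beta/2}}{\mu_j+\lambda}\phi_je_j\in H_N.
\]
We use the inequality $\mu^a/(\mu+\lambda)\leq\lambda^{a-1}$, valid for $0\leq a\leq1$. It gives $\|f_\rho-f_\lambda\|_\rho\leq\sqrt B\lambda^{\beta/2}$.

Apply~\eqref{eq:proj} at dyadic values of $t$, with an exponent strictly between $\theta^*(\mathcal P)$ and $\theta$. Since $\mu_1\leq F(1)$, summing gives $\sup_x\sum_j\mu_j^\theta e_j(x)^2\leq C$. If $\beta\geq\theta$, Cauchy--Schwarz now bounds $|f_\rho-f_\lambda|$ almost surely by $C\lambda^{(\beta-\theta)/2}$. If $\beta<\theta$, it bounds $|f_\lambda|$ by the same quantity, and $|f_\rho|\leq\sqrt{B_\infty}$. In both cases,
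\begin{equation}\label{eq:supbias}
\mathsf b:=\|f_\rho-f_\lambda\|_{L_\infty(\nu)}\leq C\lambda^{(\beta-\theta)/2}=C\lambda^{\beta/2}\ell^{1/2-4c}.
\end{equation}

\textbf{Decomposition.} Let $\E_\ell$ denote the sample average. Put $\hat\Sigma=\E_\ell[K_x\otimes K_x]$, $\Phi=(\Sigma_\nu+\lambda)^{-1/2}K_x$ and $\zeta=y-f_\lambda(x)$. Then
\[
\|\Phi\|^2\leq C\ell^{1-8c},\qquad\E\|\Phi\|^2=\df,\qquad\E[\Phi\otimes\Phi]\preceq I.
\]
We have $f_{\bz,\lambda}=(\hat\Sigma+\lambda)^{-1}\E_\ell[yK_x]$ and $\lambda f_\lambda=\E[\zeta K_x]$. Therefore $f_{\bz,\lambda}-f_\lambda=(\hat\Sigma+\lambda)^{-1}(\E_\ell-\E)[\zeta K_x]$. Let
\[
Z_1=\|(\E_\ell-\E)[\Phi\otimes\Phi]\|_{\rm HS},\qquad Z_2=\|(\E_\ell-\E)[\zeta\Phi]\|.
\]
Since $(\Sigma_\nu+\lambda)^{-1/2}(\hat\Sigma+\lambda)(\Sigma_\nu+\lambda)^{-1/2}\succeq(1-Z_1)I$, we get
\begin{equation}\label{eq:decomp}
\|f_{\bz,\lambda}-f_\lambda\|_\rho\leq Z_2/(1-Z_1)\qquad\text{if }Z_1<1.
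\end{equation}

\textbf{Concentration.} Put $t=\tau+\log3$. Apply Theorem~\ref{thm:bousquet} to $V=\Phi\otimes\Phi$, with $u=C\ell^{1-8c}$ and $v=\E\|V\|^2\leq u\df$. For large $\ell$, it gives $Z_1\leq\ell^{-3c}$ with probability at least $1-e^{-t}$.

Next put $s=\sigma+\mathsf b$ and $\bar\zeta=\zeta\,\mathbf 1\{|y-f_\rho(x)|\leq\ell^{2c}\}$. The moment condition gives $\E[e^{|y-f_\rho(x)|/(2L)}\mid x]\leq C$. For large $\ell$, we therefore have $\bar\zeta=\zeta$ on the whole sample with probability at least $1-e^{-t}$. Also
\[
\|\E[(\zeta-\bar\zeta)\Phi]\|\leq\big(\E(\zeta-\bar\zeta)^2\big)^{1/2}=o(s/\sqrt\ell).
\]
Apply Theorem~\ref{thm:bousquet} to $V=\bar\zeta\Phi$. Since $\E[\bar\zeta^2\mid x]\leq s^2$, we may take $v=s^2$ and $u=Cs\ell^{1/2-2c}$, and we have $\E Z\leq s\sqrt{\df/\ell}$. Thus $u\,\E Z=o(s^2)$ and $ut/\ell=o(s/\sqrt\ell)$. With probability at least $1-2e^{-t}$,
\[
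\sqrt\ell\,Z_2\leq s\big(\sqrt{\df}+(1+o(1))\sqrt{2t}\big).
\]
Now $2t\leq5\tau$ and $\ell^{-3c}\sqrt{\df}\to0$. By~\eqref{eq:decomp}, with probability at least $1-3e^{-t}=1-e^{-\tau}$,
\[
\|f_{\bz,\lambda}-f_\lambda\|_\rho\leq\frac{\sigma+\mathsf b}{\sqrt\ell}\big(\sqrt{\df}+3\sqrt\tau\big).
\]
By~\eqref{eq:supbias}, the term containing $\mathsf b$ is at most $\sqrt B\lambda^{\beta/2}$ for large $\ell$. This proves~\eqref{eq:risk}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix $a\in(0,1/2)$. For the first claim, put $\lambda=\ell^{-(1-a)/\beta}$. For the second, put $\lambda=\ell^{-1/4}$. Let $m=\mathcal N_\nu(\lambda)$. By Theorem~\ref{thm:spec}, $m\sim(1-a)^\alpha M(\ell^{-1/\beta})$ in the first case, and $m\asymp M(\ell^{-1/\beta})$ in the second. In both cases $m\to\infty$ and $m=O((\log\ell)^\alpha)$. By Proposition~\ref{prop:lev} and~\eqref{eq:proj}, we also have
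\begin{equation}\label{eq:prior}
\lambda^{-\beta}\leq\ell^{1-a},\qquad\sup_x\sum_{j\leq m}e_j(x)^2\leq C\sqrt\ell.
\end{equation}

Draw $\vartheta\in\R^m$ from the centered Gaussian law with covariance $\sigma^2I/(a\ell)$, and put $f_\vartheta=\sum_{j\leq m}\vartheta_je_j$. Let $\rho_\vartheta$ have design $\nu$, regression function $f_\vartheta$, and independent Gaussian noise of variance $\sigma^2$. With prior probability tending to one, $\|\vartheta\|_2^2\leq2\sigma^2m/(a\ell)$. On this event, \eqref{eq:prior} shows that $\sum_j\vartheta_j^2\mu_j^{-\beta}$ and $\|f_\vartheta\|_\infty$ tend to zero. Hence $\rho_\vartheta\in\mathcal F_\beta(\{\nu\})$ with prior probability tending to one.

The posterior law of $\vartheta$ is Gaussian with covariance $(\sigma^2/\ell)(G+aI)^{-1}$, where $G=(\E_\ell[e_je_{j'}])_{j,j'\leq m}$. By~\eqref{eq:prior}, $\E\|G-I\|_{\rm HS}^2\leq Cm/\sqrt\ell\to0$. With probability tending to one, the posterior covariance is therefore at least $\sigma^2I/((1+2a)\ell)$.

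Let $f_\bz$ be any estimator, and let $\hat\vartheta$ be the vector of its coefficients on $e_1,\dots,e_m$ in $L_2(\nu)$. (If $f_\bz\notin L_2(\nu)$, the error is infinite.) Then $\|f_\bz-f_\vartheta\|_\nu\geq\|\hat\vartheta-\vartheta\|_2$. Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean~\cite{Anderson55}. Hence, under the joint law of $(\vartheta,\bz)$ and uniformly in the estimator,
\[
\mathbb P\Big(\|f_\bz-f_\vartheta\|_\nu^2\leq\frac{1-a}{1+2a}\,\frac{\sigma^2m}\ell\Big)\leq\mathbb P\big(\chi^2(m)\leq(1-a)m\big)+o(1)\longrightarrow0,
\]
where $\chi^2(m)$ is a chi-squared variable with $m$ degrees of freedom. The supremum over $\mathcal F_\beta(\{\nu\})$ of the probability of the complementary event is at least its prior average, minus the prior mass outside the model. It therefore tends to one. This proves the second claim, and taking $a$ small proves the first.
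\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}
\begin{proof}
Each of the classes contains $\nu_0$, so Theorem~\ref{thm:lower} gives the lower bound. Theorem~\ref{thm:upper} with $\tau=\log\log\ell$ gives the upper bound for $f_{\bz,\lambda_\ell}$, because $(\log\log\ell)^2=o(\ell w_\ell)$.

For $f_\bz^{\rm ho}$, fix a dyadic rational $\gamma\in(\theta^*(\mathcal P),\beta]$. It belongs to the grid for large $\ell$. Clipping does not increase the error. By~\eqref{eq:risk}, the corresponding candidate has squared error at most $(1+o(1))(\beta/\gamma)^\alpha w_\ell$, with probability tending to one.

Condition on the first $\ell_1$ examples. For a clipped candidate $f$, the variable $Y=(f(x)-y)^2-(f_\rho(x)-y)^2$ has mean $\|f-f_\rho\|_\rho^2$. It also satisfies $\E|Y|^m\leq m!\,C^m\|f-f_\rho\|_\rho^2$ for $m\geq2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, its held-out average differs from its mean by at most $\eps\|f-f_\rho\|_\rho^2+C_\eps t/\ell_2$. Take $t=2\log\log\ell$ and a union bound over the $O(\log\ell)$ candidates. With probability tending to one,
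\[
(1-\eps)\|f_\bz^{\rm ho}-f_\rho\|_\rho^2\leq(1+\eps)\min_f\|f-f_\rho\|_\rho^2+O\big((\log\log\ell)^2/\ell\big).
\]
The last term is $o(w_\ell)$. We conclude by taking $\gamma$ close to $\beta$ and $\eps$ small.
\end{proof}

\section{Useful Theorems}\label{app:useful}
\begin{thm}[Plurisubharmonic functions]\label{thm:psh}
(a) A sequence of non-positive plurisubharmonic functions on a connected complex manifold either tends to $-\infty$ uniformly on compact sets, or has a subsequence that converges in $L^1_{\rm loc}$.

(b) A plurisubharmonic function on a polydisc of $\C^m$ that equals $-\infty$ on a subset of $\R^m$ of positive $m$-dimensional measure is identically $-\infty$.
\end{thm}
For domains, (a) is contained in~\cite[Thm.~3.2.12]{Hormander94}. It passes to connected manifolds through overlapping charts and a diagonal argument. For $m=1$, (b) says that polar subsets of the line have length zero~\cite{Ransford95}. The general case follows by Fubini's theorem and induction on $m$.

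\begin{thm}[Funk--Hecke and Rodrigues formulas~\cite{AH12}]\label{thm:FH}
Let $G$ be smooth on $[-1,1]$ and let $d\geq2$. For the uniform distribution on $S^{d-1}$, the integral operator of $G(\langle\cdot,\cdot\rangle)$ acts on $\mathcal H_k$ as multiplication by
\[
\frac{\Gamma(d/2)}{2^k\sqrt\pi\,\Gamma(k+\frac{d-1}2)}\int_{-1}^1G^{(k)}(t)(1-t^2)^{k+\frac{d-3}2}\,dt.
\]
\end{thm}

\begin{thm}[Bousquet's inequality~\cite{Bousquet02}]\label{thm:bousquet}
Let $V$ be a random element of a separable Hilbert space, with $\|V\|\leq u$ and $\E\langle V,e\rangle^2\leq v$ for all unit vectors $e$. Let $Z=\|(\E_\ell-\E)V\|$, computed from $\ell$ independent copies. Then $\E Z\leq(\E\|V\|^2/\ell)^{1/2}$, and for $t>0$, with probability at least $1-e^{-t}$,
\[
Z\leq\E Z+\sqrt{\frac{2t(v+4u\,\E Z)}\ell}+\frac{2ut}{3\ell}.
\]
\end{thm}

\section{Technical lemmas}\label{app:tech}
The first lemma is the classical estimate of the central index of an entire function.

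\begin{lemma}\label{lem:central}
Let $G(t)=\sum_qG_qt^q$ be entire, with $G_q\geq0$ and $\log G(t)\asymp t^\kappa$ as $t\to+\infty$. There is $C$ such that, for every large $Q$, some integer $q\in[Q,CQ]$ satisfies $\log(1/G_q)\leq\kappa^{-1}q\log q+Cq$.
\end{lemma}
\begin{proof}
Let $G^*(t)=\max_qG_qt^q$, and let $q(t)$ attain the maximum. Since $G(t/2)/2\leq G^*(t)\leq G(t)$, we have $\log G^*(t)\asymp t^\kappa$. For every $s>0$, we have $G^*(st)\geq s^{q(t)}G^*(t)$. Taking $s=e$ gives $q(t)\leq Ct^\kappa$. Taking $s$ fixed and small enough gives $q(t)\geq c\,t^\kappa$ for some $c>0$ and all large $t$. Choose $t=(Q/c)^{1/\kappa}$ and $q=q(t)$. Then $q\in[Q,CQ]$, and $G^*(t)\geq1$ gives $\log(1/G_q)\leq q\log t$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:comp}
In case (E2) there is $C$ such that, for every large $Q$, some integer $q\in[Q,CQ]$ satisfies $\log(1/a_q)\leq CQ\log_{J-1}Q$.
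\end{lemma}
\begin{proof}
Say that a series $G$ with non-negative coefficients has property $(L_j)$ if its coefficients satisfy the conclusion with $\log_j$ in place of $\log_{J-1}$. Start from $G(t)=t$ and replace $G$ by $G\circ f_i$, for $i=N,N-1,\dots,2$. When the first non-polynomial $f_i$ is met, we have $\log G(f_i(t))\asymp t^{\kappa_i}$, and Lemma~\ref{lem:central} gives $(L_1)$.

Suppose now that $G$ has $(L_j)$. If $f_{i,m}$ is the coefficient of $t^m$ in $f_i$, then the coefficient of $t^{qm}$ in $G\circ f_i$ is at least $G_qf_{i,m}^q$. If $f_i$ is a polynomial, taking $m=\deg f_i$ shows that $G\circ f_i$ has $(L_j)$. Otherwise, Lemma~\ref{lem:central} gives $m\asymp\log_jQ$ with $\log(1/f_{i,m})\leq Cm\log m$. Property $(L_j)$ gives $q\in[Q/m,CQ/m]$ with $\log(1/G_q)\leq CQ$. Then $qm\in[Q,CQ]$, and
\[
\log\big(1/(G_qf_{i,m}^q)\big)\leq CQ+Cqm\log m\leq CQ\log_{j+1}Q.
\]
So $G\circ f_i$ has $(L_{j+1})$. Exactly $J-1$ of the functions $f_2,\dots,f_N$ are not polynomials, and hence $g$ has $(L_{J-1})$.
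\end{proof}

\end{document}
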